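# Multi–Instantons, Integrability and Topological Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the trans–series of two–dimensional quantum gravity is summed over the instanton number at each order in the string coupling, the specific heat becomes rational in the instanton weight and the partition function becomes polynomial. Mariño, Schiappa and Weiss traced the second property to the ultra–dilute instanton gas of the matrix model. We prove that each property characterizes a class of equations. We consider arbitrary formal, parity–invariant perturbations of the KdV equation by terms of higher scaling weight, together with their trans–series around the zero solution. Order by order in the perturbation, the resummed trans–series are all rational if and only if the equation is integrable. The resummed partition functions are all polynomial if and only if the instanton gas is ultra–dilute. This in turn holds if and only if the equation comes from topological recursion on a local spectral curve. The last equivalence extends to any number of branch points, for strictly hyperbolic dispersive systems of conservation laws, once one–point functions are included. Finally, for all the resulting formal hierarchies, we prove the Barnes–function formula for non–degenerate multi–instantons on any background with a genus expansion.

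## 1. Introduction

Instanton effects in noncritical string theory can be computed in two ways. One may start from a matrix integral, where an instanton is an eigenvalue placed at a subdominant saddle. One may also start from a differential equation for the free energy and look for trans–series solutions. The second method needs no matrix model, so it is natural to ask how much its output reveals about the origin of the equation.

The basic example is the Painlevé I equation. Let $\xi$ be the one–instanton weight, and collect all instanton numbers at each order in the string coupling $g_s$. The specific heat and the normalized partition function take the form $\sum_r g_s^r u_r(\xi)$ and $\sum_r g_s^r Z_r(\xi)$. Costin and Costin [2] found that the $u_r$ are *rational*. Mariño, Schiappa and Weiss [1] found that the $Z_r$ are *polynomials*. By degenerating a two–cut matrix model they obtained the $\ell$–instanton amplitude

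$$
Z^{(\ell)}=G_2(\ell+1)\,(g_s\hat q)^{\ell(\ell-1)/2}\,\big(Z^{(1)}\big)^{\ell}\,\big(1+O(g_s)\big),\qquad G_2(\ell+1)=\prod_{j=0}^{\ell-1}j!\,. \tag{1.1}
$$

It scales as $g_s^{\ell^2/2}$, whereas a dilute gas would give $g_s^{\ell/2}$. They called this gas *ultra–dilute*, and stressed that the differential equation gives no reason to expect it. Multi–instanton sectors of this kind have since been studied through resurgence [4, 6] and string field theory [5], and the Gaussian factor behind (1.1) has been established for general spectral curves [7]. These works start from a matrix model, a spectral curve or a given string theory, and deduce the instanton structure.

In this paper we go in the opposite direction. We take any parity–invariant evolution equation whose long–wave limit is KdV, and expand it formally in a parameter $\lambda$ which counts corrections to scaling. We assume no Hamiltonian structure, conservation law or higher symmetry. For its trans–series around the zero solution we prove the following, order by order in $\lambda$.

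- **Theorem 1.** The $u_r$ are rational for all trans–series if and only if the equation belongs to an infinite hierarchy of commuting flows.
- **Theorem 2.** The $Z_r$ are polynomials for all trans–series if and only if the gas is ultra–dilute. This happens exactly for the equations that topological recursion [8] attaches to a local spectral curve with one branch point. The two–instanton amplitudes determine the part of the Bergman kernel that enters the equation.

Theorem 3 extends the second equivalence of Theorem 2 to any number of branch points. It concerns strictly hyperbolic dispersive systems of conservation laws, and requires ultra–diluteness of the one–point insertions as well. Theorem 4 proves (1.1) for non–degenerate instantons on general backgrounds of all these hierarchies.

Theorem 1 is a case of the principle that single–valuedness at movable singularities detects integrability [9, 10, 11]. That principle is normally used as a test on individual equations. For instance, it was observed in [3] that rationality of the $u_r$ is lost when a coefficient of Painlevé I is detuned. Here the test is shown to be necessary and sufficient on an infinite–dimensional space of equations. Integrable perturbations of KdV have been studied through normal forms [12], and tau–symmetric Hamiltonian ones through the Hodge universality conjecture [13], recently proved at nonzero dispersion [14]. That classification assumes a hierarchy, whereas for us the hierarchy is part of the conclusion. Theorem 2 is also related to the multi–soliton test for bilinear equations [15, 16], but we do not assume a bilinear form.

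The proofs use the fact that instantons and anti–instantons have opposite actions. A rational function of $\xi$ can be re–expanded at $\xi=\infty$, where it becomes an anti–instanton series. The two expansions have different small denominators, so these denominators must cancel. Their cancellation is the classical criterion for integrability of Zakharov and Schulman [17], which we use in the symbolic form developed in [18, 19]. The idea of summing amplitudes with many identical legs into a classical solution is borrowed from threshold amplitudes in field theory [20].

All our statements are formal in $g_s$ and $\lambda$. We make no claim about convergence or Borel summation in these variables, and Theorem 1 is proved for a single field only.

The paper is organized as follows. Section 2 defines the equations and expresses their trans–series in terms of plane waves. Section 3 proves Theorem 1. Section 4 introduces the hierarchies of topological recursion and proves Theorems 2, 3 and 4. We conclude in section 5, and an appendix contains the construction of these hierarchies.

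## 2. Multi–Instantons and Evolution Equations: General Aspects

### 2.1 Equations and Trans–Series

Write $w_s=\partial_x^s w$ and give this variable the weight $s+2$. A *local series of weight $h$* is a formal sum $Q=\sum_{d\ge0}\lambda^dQ^{[d]}$, where $Q^{[d]}$ is a complex polynomial in the $w_s$, homogeneous of weight $h+2d$. The superscript $[d]$ will always denote the coefficient of $\lambda^d$. Words such as "polynomial", "rational" and "pole" refer to each such coefficient separately.

We consider the equations

$$
\partial_t w=P(w)=w_3+12\,w\,w_1+\sum_{d\ge1}\lambda^dP^{[d]}(w), \tag{2.1}
$$

where $P$ is any local series of weight 5 with the displayed leading term. Odd weight means an odd number of derivatives, that is, invariance under $(x,t)\to(-x,-t)$. Any autonomous scalar evolution equation with this parity can be expanded around a constant solution. If the coefficients of $w_3$ and $ww_1$ are nonzero, a change of frame and a rescaling bring it to the form (2.1). The linear part of $P$ is $\omega(\partial_x)w$, with

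$$
\omega(k)=\sum_{p\ge1}\lambda^{p-1}\omega_p\,k^{2p+1},\qquad \omega_1=1 .
$$

We call (2.1) *integrable* if for every $p\ge0$ there is a local series $P_p$, of weight $2p+3$ and with linear part $w_{2p+1}$, such that the flows $\partial_pw=P_p(w)$ commute with each other and with (2.1).

The free energy and the partition function are defined by $w=\partial_x^2F$ and $Z=e^F$. Introduce the slow variables $X=g_sx$ and $T=g_st$. A *trans–series* is a solution of the form

$$
F=\sum_{\ell\ge1}\zeta^\ell\,g_s^{\ell/2}\,e^{-\ell A(X,T)/g_s}\,f_\ell(X,T;g_s),\qquad Z=1+\sum_{\ell\ge1}\zeta^\ell Z^{(\ell)}, \tag{2.2}
$$

where $A$ and the $f_\ell$ are formal power series in their arguments and in $\lambda$. Its initial data are $a(X)=A(X,0)$ and $b(X;g_s)=f_1(X,0;g_s)$. We take them to be independent of $\lambda$, with $b(0;0)=1$ and with momentum $k=-a'(0)\neq0$.

Evaluate the solution at $x=t=0$, put $\xi=\zeta g_s^{1/2}e^{-a(0)/g_s}$, and write

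$$
w=\sum_{r,d\ge0}g_s^r\lambda^d\,u_{r,d}(\xi),\qquad Z=\sum_{r,d\ge0}g_s^r\lambda^d\,Z_{r,d}(\xi). \tag{2.3}
$$

The leading terms are those of the KdV soliton, $Z_{0,0}=1+\xi$ and

$$
u_{0,0}=U(\xi)=\frac{k^2\xi}{(1+\xi)^2}.
$$

We say that the instanton gas of (2.1) is *ultra–dilute* if, for every trans–series and every $\ell$, one has $e^{\ell a(0)/g_s}Z^{(\ell)}=O(g_s^{\ell^2/2})$ at $x=t=0$.

### 2.2 The Plane–Wave Solution

Let $\xi_j$ stand for the plane wave $e^{k_jx+\omega(k_j)t}$. We identify a series

$$
G=\sum_m\frac1{m!}\sum_{j_1,\dots,j_m}G_m(k_{j_1},\dots,k_{j_m})\,\xi_{j_1}\cdots\xi_{j_m}
$$

with its sequence of symmetric coefficients $G_m$. For a finite set $I$ we write $G_I=G_{|I|}((k_j)_{j\in I})$ and $K_I=\sum_{j\in I}k_j$. A subscript $m$ stands for the set $\{1,\dots,m\}$. Products are given by $(GH)_I=\sum_{J\subset I}G_JH_{I\setminus J}$. The derivations $\partial_x$ and $\partial_t$ multiply $G_I$ by $K_I$ and by $\sum_I\omega(k_j)$. We let $\partial_p$ be the derivation that multiplies $G_I$ by $\sum_Ik_j^{2p+1}$.

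For a local series $Q$, let the polynomial $\widehat Q_m(k_1,\dots,k_m)$ be the coefficient of $\xi_1\cdots\xi_m$ in $Q(\xi_1+\dots+\xi_m)$. This identifies differential polynomials of degree $m$ with symmetric polynomials in $m$ variables. If $w$ has coefficients $W_m$, with $W_0=0$, then (2.1) reads

$$
\Delta_I\,W_I=\sum_{\{I_1,\dots,I_r\}}\widehat P_r(K_{I_1},\dots,K_{I_r})\,W_{I_1}\cdots W_{I_r}. \tag{2.4}
$$

The sum runs over the partitions of $I$ into $r\ge2$ blocks, and

$$
\Delta_I=\sum_{j\in I}\omega(k_j)-\omega(K_I)=\delta_I+O(\lambda),\qquad \delta_I=\sum_{j\in I}k_j^3-K_I^3 .
$$

Since $\delta_I\ne0$ for $|I|\ge2$, a solution is uniquely determined by its linear terms. We call the solution with $W_1=k^2$ the *plane–wave solution*. Its free energy has coefficients $C_m=W_m/K_m^2$. We denote those of $Z$ by $D_m$, so that $D_0=D_1=1$. Three properties will be used repeatedly.

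**(P1)** $W_m^{[d]}$ is rational and homogeneous of degree $2+2d$, and its denominator is a product of factors $\delta_I$. In particular $W_m$, $C_m$ and $D_m$ are regular at $k_1=\dots=k_m\neq0$.

**(P2)** $W_2$ and $\delta_3W_3$ are polynomials. Indeed,

$$
\delta_2=-3k_1k_2(k_1+k_2),\qquad \delta_3=-3(k_1+k_2)(k_1+k_3)(k_2+k_3).
$$

For $m=2,3$ it follows that $\delta_m$ divides $\sum k_j^{2p+1}-K_m^{2p+1}$ for every $p$. Hence $\Delta_m/\delta_m=1+O(\lambda)$ is polynomial, and so is its inverse. Moreover $\widehat P_2$ is symmetric of odd degree, so it is divisible by $k_1+k_2$. The claim now follows from (2.4).

**(P3)** If $Q$ has no terms of degree less than $m$, then $Q(w)_m=\widehat Q_m\prod_jk_j^2$. Thus $Q(w)$ vanishes below order $m$ exactly when $Q$ has no terms of degree less than $m$. In particular $Q(w)=0$ implies $Q=0$.

### 2.3 From Plane Waves to Multi–Instantons

We now keep one plane wave, of momentum $k$, to all orders. Define

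$$
T_I(\xi)=\sum_{\ell\ge0}\frac{\xi^\ell}{\ell!}\,W_{\ell+|I|}(k,\dots,k,(k_j)_{j\in I}),\qquad
\tau_I(\xi)=\sum_{\ell\ge0}\frac{\xi^\ell}{\ell!}\,D_{\ell+|I|}(k,\dots,k,(k_j)_{j\in I}).
$$

By their *Taylor coefficients* we mean the coefficients of the expansion in the variables $k_j-k$.

**Lemma 1.** *Each $u_{r,d}$ is a finite linear combination of functions of the form $\xi^{|I|}$ times a Taylor coefficient of $T_I^{[d]}$. Conversely, each such function is a finite linear combination of the $u_{r,d}$ of trans–series with momentum $k$. The same holds for $Z_{r,d}$ and $\tau_I^{[d]}$.*

*Proof.* At $t=0$ the one–instanton sector of (2.2) is $\xi\,\mu(x)\,e^{kx}$, where

$$
\mu(x)=\exp\Big(-\sum_{j\ge2}g_s^{j-1}a^{(j)}(0)\frac{x^j}{j!}\Big)\,b(g_sx;g_s). \tag{2.5}
$$

This is a power series in $g_s$ with polynomial coefficients and constant term 1. Let $\mu$ also denote the functional that applies $\mu(\partial/\partial k')$ to a function of $k'$ and then sets $k'=k$. Applying $\mu$ in each variable respects products and commutes with $\partial_x$ and $\partial_t$. Hence

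$$
F=\sum_{\ell\ge1}\frac{\xi^\ell}{\ell!}\,\mu^{\otimes\ell}\Big[C_\ell\,\prod_{j=1}^\ell e^{k_jx+\omega(k_j)t}\Big] \tag{2.6}
$$

is a solution. The same formula gives $w$ and $Z$, with $W_\ell$ and $D_\ell$ in place of $C_\ell$.

At each order in $g_s$ and $\lambda$, the $\ell$–instanton sectors of both (2.2) and (2.6) are polynomials in $x,t$ times $e^{\ell(kx+\omega(k)t)}$. The one–instanton sectors agree, because they solve the same linear evolution equation with the same initial value. For $\ell\ge2$ the operator $\partial_t-\omega(\partial_x)$ is invertible on such functions, since $(\ell-\ell^3)k^3\ne0$. So (2.2) and (2.6) coincide.

Write $\mu$ as evaluation at $k$ plus a functional $\nu=O(g_s)$. At the origin we get $w=\sum_m\xi^m\,\nu^{\otimes m}[T_m]/m!$, which proves the first claim.

For the converse take $a=-kX$ and $b=1+g_s\sum_{j=1}^m\epsilon_jX^{s_j}$. Then (2.6) has the form (2.2), because each $g_s\,\partial/\partial k'$ produces a factor $X$, $T$ or $g_s$. The function $u_{r,d}$ with $r=\sum_j(s_j+1)$ is polynomial in the $\epsilon_j$. Its coefficient of $\epsilon_1\cdots\epsilon_m$ is $\xi^m\partial_{k_1}^{s_1}\cdots\partial_{k_m}^{s_m}T_m^{[d]}$ at $k_j=k$. A coefficient of a polynomial is a finite linear combination of its values, which proves the second claim. The argument for $Z$ is identical. ∎

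## 3. Rational Resummations and Integrability

We shall see that every $u_{r,d}$ converges for $|\xi|<1$, and that its only possible singularity on the unit circle is $\xi=-1$. The behaviour at this point decides whether the equation is integrable.

**Theorem 1.** *For an equation of the form (2.1) the following are equivalent.*

*(a) For every trans–series, all $u_{r,d}$ are single–valued around $\xi=-1$.*

*(b) For every trans–series, all $u_{r,d}$ are rational.*

*(c) The equation is integrable.*

Clearly (b) implies (a). We prove that (a) implies (c) in sections 3.1–3.3, and that (c) implies (b) in section 3.4.

### 3.1 Summing over the Instanton Number

Fix $m$ and impose $\xi_j^2=0$ for $j=1,\dots,m$. Then

$$
w=\sum_{I\subset\{1,\dots,m\}}T_I(\xi)\prod_{j\in I}\xi_j \tag{3.1}
$$

solves (2.1), where $\xi$ now stands for the plane wave of momentum $k$. We have $T_\emptyset^{[0]}=U$. Say that $T_J^{[e]}$ *precedes* $T_I^{[d]}$ if $J\subset I$, $e\le d$ and $(J,e)\ne(I,d)$.

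Put $\theta=\xi\,d/d\xi$ and $\partial=k\theta+K_I$. For $(I,d)\neq(\emptyset,0)$, the function $y=T_I^{[d]}$ satisfies

$$
\mathcal L_I\,y:=\Big(k^3\theta+\sum_{j\in I}k_j^3\Big)y-\partial^3y-12\,\partial(Uy)=R. \tag{3.2}
$$

Here $R$ is a polynomial in the momenta and in the $\theta$–derivatives of the preceding terms.

The operator $\mathcal L_I$ is Fuchsian, with singular points $0$, $-1$ and $\infty$. Its exponents at $-1$ are $-3$, $2$ and $4$, whatever the momenta. Since $U$ vanishes at both $0$ and $\infty$, the leading term of $\mathcal L_I\xi^\ell$ at either point is $\delta_I(\ell)\,\xi^\ell$, where

$$
\delta_I(\ell)=\ell k^3+\sum_{j\in I}k_j^3-(\ell k+K_I)^3 .
$$

Let $\mathcal U$ be a small connected neighbourhood of a point $k=k_1=\dots=k_m\ne0$. On $\mathcal U$ we have $\delta_I(\ell)\ne0$ for all integers $\ell\ge0$ with $\ell+|I|\ge2$, and $|\delta_I(\ell)|$ grows uniformly like $\ell^3$. By the Frobenius method and induction, each $T_I^{[d]}$ converges for $|\xi|<1$. It continues analytically along any path avoiding $0$ and $-1$, and it depends holomorphically on the momenta in $\mathcal U$.

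We call $T_I^{[d]}$ *tame* if, for some $M$ independent of the momenta, $(1+\xi)^MT_I^{[d]}$ is a polynomial in $\xi$ of degree at most $M$. The coefficients of this polynomial are then rational functions of the momenta, regular on $\mathcal U$.

**Lemma 2.** *(i) For every equation (2.1), all $T_\emptyset^{[d]}$ are tame and vanish at $\xi=\infty$.*

*(ii) Let $I\neq\emptyset$. If the terms preceding $T_I^{[d]}$ are tame, and $T_I^{[d]}$ is single–valued around $-1$ for all momenta in $\mathcal U$, then $T_I^{[d]}$ is tame.*

*Proof.* (i) We look for a solution $U+\sum_{d\ge1}\lambda^dy_d$, with $y_d$ a polynomial in $U$ without constant term. The identities $\partial^2U=k^2U-6U^2$ and $(\partial U)^2=k^2U^2-4U^3$ give

$$
\mathcal L_\emptyset\,U^j=\partial\Big[(1-j^2)k^2U^j+2(2j-3)(j+2)\,U^{j+1}\Big].
$$

For $j\ge1$ the expressions in brackets span $U^2\mathbb C[U]$. Each term in the source of the equation for $y_d$ has an odd number of derivatives, so the source is $\partial f(U)$ for a polynomial $f$. It is $O(\xi^2)$ by the dispersion relation, so we may take $f\in U^2\mathbb C[U]$. Hence $y_d$ exists.

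By uniqueness, this solution equals $T_\emptyset(c\,\xi)$ for some $c=1+O(\lambda)$. Therefore $T_\emptyset^{[d]}$ is a linear combination of $\theta$–derivatives of positive powers of $U$.

(ii) The source $R$ is tame, so $y=T_I^{[d]}$ has moderate growth at the singular points. Being holomorphic at $0$ and single–valued around $-1$, it is rational. The order of its pole at $-1$ is bounded in terms of that of $R$ and of the exponent $-3$. If $y$ grew like $\xi^\ell$ at infinity with $\ell\ge1$, so would $R$, because $\delta_I(\ell)\ne0$. Thus $y$ is bounded at infinity. ∎

Assume (a). By Lemma 1, all Taylor coefficients of the variation of $T_I^{[d]}$ around $-1$ vanish. The variation is holomorphic in the momenta, so it vanishes on $\mathcal U$. By Lemma 2 and induction, all $T_I^{[d]}$ are tame.

### 3.2 Instantons and Anti–Instantons

The next statement is the main step.

**Proposition 3.** *If all $T_I^{[d]}$ are tame, then for $N\ge4$ the function $W_N$ has no pole along $\delta_N=0$.*

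*Proof.* First, the cubic $\delta_N$ is irreducible for $N\geq 4$. Its singular points satisfy $k_j^2=K_N^2$ for all $j$, so they form a finite subset of $\mathbb P^{N-1}$. A reducible cubic would be singular along a set of dimension at least $N-3\ge1$.

Let $m=N-1$ and $I=\{1,\dots,m\}$. In the variables $k,k_1,\dots,k_m$ we have $\delta_N=\delta_I(1)$, and $W_N$ is the coefficient of $\xi^1$ in the expansion of $T_I$ at $\xi=0$.

Now expand (3.1) at $\xi=\infty$. By tameness and Lemma 2(i), the result is a power series in $\xi^{-1},\xi_1,\dots,\xi_m$ without constant term. It still solves (2.1). Since $\omega$ is odd, $\xi^{-1}$ is the plane wave of momentum $-k$, that is, the anti–instanton. The coefficient of $\xi^{-1}$ depends only on $k$, and the coefficient of $\xi_j$ is a rational function of $k$ and $k_j$ only. The equation determines all other coefficients recursively from these. In doing so one divides only by the nonzero polynomials

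$$
\delta_J(-\ell),\qquad J\subset I,\quad \ell\ge0,\quad \ell+|J|\ge2 .
$$

None of the denominators that arise is divisible by $\delta_I(1)$. Indeed, $\delta_I(1)$ involves all $N$ variables, so it could only divide some $\delta_I(-\ell)$, and the two cubics would then be proportional. Setting $k=0$ shows that they would be equal. But their terms linear in $k$ are $-3kK_I^2$ and $3\ell kK_I^2$.

Hence no coefficient of $T_I^{[d]}$ at infinity has a pole along $\delta_N=0$. The coefficients of the polynomial $(1+\xi)^MT_I^{[d]}$ are integer linear combinations of the first $M+1$ of these. The same is then true of $W_N^{[d]}$. ∎

### 3.3 Construction of the Commuting Flows

We now deduce (c) from Proposition 3. The argument is of the type used in [18, 19], and we include it for completeness.

Let $w$ be the plane–wave solution and fix $p$. For a local series $Y$ put $E=\partial_pw-Y(w)$. Writing $P'$ and $Y'$ for the linearizations, we have

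$$
\partial_tE-P'(w)E=Q(w),\qquad Q=P'Y-Y'P . \tag{3.3}
$$

Suppose that $Y$ has weight $2p+3$, linear part $w_{2p+1}$ and degree less than $m$, and that $E$ vanishes below order $m$. This holds for $m=2$ with $Y=w_{2p+1}$. We claim that $E_m/\prod k_j^2$ is a polynomial.

By (3.3) and (P3), $Q$ has no terms of degree less than $m$, and

$$
\frac{E_m}{\prod_jk_j^2}=\frac{\widehat Q_m}{\Delta_m}.
$$

The only possible poles are therefore along $\delta_m=0$. On the other hand, the definition of $E$ gives

$$
E_m=\Big(\sum_jk_j^{2p+1}-K_m^{2p+1}\Big)W_m-\big(\text{a polynomial in the momenta and the }W_J\text{ with }|J|<m\big).
$$

There are three cases.

- For $m\ge4$, the first term has no pole along $\delta_m=0$ by Proposition 3. The second has none because each $W_J$ involves fewer than $m$ variables.
- For $m=3$, $E_3$ is a polynomial by (P2), and $\delta_3$ is prime to $k_1k_2k_3$.
- For $m=2$, the second term is absent and $W_2=k_1^2k_2^2\widehat P_2/\Delta_2$. The claim follows from the divisibility noted in (P2).

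By the claim and (P3), we can add to $Y$ a term of degree $m$ that cancels $E_m$. By homogeneity this term is a local series of weight $2p+3$. A given weight allows only finitely many degrees, so the process terminates at each order in $\lambda$.

We obtain a local series $P_p$ with $\partial_pw=P_p(w)$. The derivations $\partial_t$ and $\partial_p$ commute, so by (P3) the corresponding flows commute. This proves that (a) implies (c).

### 3.4 Absence of Logarithms in the Integrable Case

Assume (c), and take $Y=P_2$ in (3.3). Then $Q=0$ and $E_1=0$. The lowest nonzero $E_m$ would satisfy $\Delta_mE_m=0$, so $E=0$. Thus the plane–wave solution also solves the fifth–order flow.

Consequently $y=T_I^{[d]}$ satisfies a second equation $\mathcal M_Iy=R'$, of the same form as (3.2). In terms of $z=\alpha k+K_I$, the indicial equations of $\mathcal L_I$ and $\mathcal M_I$ for an exponent $\alpha$ at $\xi=0$ are

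$$
z^3-k^2z=\sum_{j\in I}(k_j^3-k^2k_j),\qquad z^5-k^4z=\sum_{j\in I}(k_j^5-k^4k_j). \tag{3.4}
$$

We show by induction that $y$ is tame. By Lemma 2 we may assume $I\ne\emptyset$. It suffices to show that the variation $v$ of $y$ around $-1$ vanishes for generic momenta.

Since $R$ and $R'$ are rational, $v$ is annihilated by both operators. Their common kernel is invariant under the monodromy around $0$. If it is nonzero, it contains a solution $\xi^\alpha(1+O(\xi))$, which gives a common root of (3.4).

*The case $|I|\ge2$.* The resultant of the two equations (3.4) is a polynomial in the momenta. It is nonzero at $k=0$, $k_j=1$, where the equations read $z^3=z^5=|I|$. So generically there is no common root, and $v=0$.

*The case $I=\{1\}$.* One common root is $z=k_1$. The other roots of the cubic satisfy $z^2+zk_1+k_1^2=k^2$. For them the quintic reduces to $zk_1(z+k_1)^2=0$, which fails generically. The three exponents of $\mathcal L_I$ are generically distinct modulo integers, so the common kernel is at most the line of exponent $0$. The KdV two–soliton formula shows that this line is spanned by the tame function

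$$
y_0=T_{\{1\}}^{[0]}=\partial^2\,\frac{1+S_0\,\xi}{1+\xi},\qquad S_0=\Big(\frac{k-k_1}{k+k_1}\Big)^2 .
$$

It follows that $y-c\,y_0\log(1+\xi)$ is rational for some constant $c$. Near infinity, $y=c\,y_0\log\xi+h$ with $h$ meromorphic, and (3.2) becomes

$$
\mathcal L_Ih=R-c\,(k^3-3kk_1^2)\,k_1^2S_0+O(\xi^{-1}).
$$

As in Lemma 2, $h$ is bounded at infinity. Since $\delta_I(0)=0$, the left side vanishes there. So does $R$: its nonlinear terms contain a factor coming from $T_\emptyset$, and its linear terms annihilate constants by the dispersion relation. Hence $c=0$ for generic momenta.

All $T_I^{[d]}$ are therefore tame, and (b) follows from Lemma 1. This completes the proof of Theorem 1. ∎

Every step works modulo a fixed power of $\lambda$. The first branching in (2.3) thus occurs at exactly the order in $\lambda$ at which the commuting flows are first obstructed. As an example, take $P=w_3+12ww_1+\lambda^2w^3w_1$. Then $W_4^{[2]}=6K_4\prod k_j^2/\delta_4$ has a pole along $\delta_4=0$, so some $u_{r,2}$ is branched at $\xi=-1$.

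## 4. Ultra–Dilute Gases and Topological Recursion

### 4.1 The Hierarchy of a Local Spectral Curve

We normalize the KdV hierarchy $\partial_p\partial_qF=\Omega_{pq}(w)$ so that its plane waves are $\exp\sum_pk^{2p+1}t_p$. Thus $\Omega_{00}=w$ and $\Omega_{01}=w_2+6w^2$.

Take $n$ uncoupled copies, with times labelled by $a=(i,p)$, so that second derivatives of $F$ mixing different copies vanish. Put $\partial_x=\sum_i\partial_{(i,0)}$ and $w^i=\partial_x\partial_{(i,0)}F$. A plane wave now carries a label $\kappa=(i,k)$, and we call $i$ its *branch*.

Let $V^{ab}=V^{ba}$, where $V^{(i,p)(j,q)}$ is $\lambda^{p+q+1}$ times an arbitrary complex number. For $\kappa=(i,k)$ and $\kappa'=(j,k')$ define

$$
\widehat V=\frac12\sum_{a,b}V^{ab}\partial_a\partial_b,\qquad V(\kappa,\kappa')=\sum_{p,q\ge0}V^{(i,p)(j,q)}\,k^{2p+1}k'^{\,2q+1},
$$

$$
S(\kappa,\kappa')=\Big(\frac{k-k'}{k+k'}\Big)^{2\delta_{ij}}e^{V(\kappa,\kappa')}, \tag{4.1}
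$$

where $\delta_{ij}$ is the Kronecker symbol.

**Proposition 4.** *There are local series $\Omega^V_{ab}$ in $w^1,\dots,w^n$, defining commuting flows, with the following property. Let $F$ be a power series in $\lambda$ over any commutative complex algebra with commuting derivations $\partial_a$. Then $F$ solves*

$$
\partial_a\partial_bF=\Omega^V_{ab}(w) \tag{4.2}
$$

*if and only if $\log\big(e^{-\widehat V}e^F\big)$ solves the $n$ uncoupled KdV hierarchies. The plane–wave solution of (4.2) is*

$$
D_m=\prod_{j<l}S(\kappa_j,\kappa_l). \tag{4.3}
$$

The existence of the $\Omega^V_{ab}$ is essentially the argument of Buryak, Posthuma and Shadrin [21]. We give a short version in the appendix.

We call (4.2) the *topological recursion hierarchy* of $V$, because of the following theorem [22, 23]. Consider a local spectral curve with $n$ simple branch points and Bergman kernel $B$. The generating function of its correlators is obtained by applying $e^{\widehat V}$, at $\lambda=1$, to a product of $n$ Witten–Kontsevich tau functions with shifted times. The shifts are fixed by $y\,dx$. In suitably scaled local coordinates, $V$ is the double integral of the regular part of $B$, so that

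$$
S(\kappa,\kappa')=\exp\int_{-k}^{k}\int_{-k'}^{k'}B .
$$

Every $V$ arises in this way. This theorem supplies the interpretation of (4.2) and is not used in our proofs. The Dubrovin–Zhang hierarchies of semisimple cohomological field theories correspond to special choices of $V$, up to a linear change of times [21, 23].

### 4.2 From Polynomials to the Bergman Kernel

We return to the scalar equation (2.1), so that $n=1$.

**Theorem 2.** *For an equation of the form (2.1) the following are equivalent.*

*(a) For every trans–series, all $Z_{r,d}$ are polynomials.*

*(b) The instanton gas is ultra–dilute.*

*(c) The equation is a flow of a topological recursion hierarchy, that is, $P=\partial_x\sum_{p\ge1}\lambda^{p-1}\omega_p\,\Omega^V_{0p}$ for some $V$.*

*In this case $V$ is unique, and it is determined by the linear and quadratic terms of $P$.*

*Proof that (c) implies (b).* By (2.6), the $\ell$–instanton sector of $Z$ at the origin is $\xi^\ell\mu^{\otimes\ell}[D_\ell]/\ell!$. By (4.3), $D_\ell$ is divisible by $\prod_{j<l}(k_j-k_l)^2$, so it vanishes to order $\ell(\ell-1)$ at $k_1=\dots=k_\ell=k$. The coefficient of $g_s^r$ in (2.5) has degree at most $2r$. Hence $\mu^{\otimes\ell}[D_\ell]=O(g_s^{\ell(\ell-1)/2})$.

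*Proof that (b) implies (a).* Ultra–diluteness says that $\xi^\ell$ occurs in $Z_{r,d}$ only if $\ell(\ell-1)/2\le r$. This is the observation made in [1].

*Proof that (a) implies (c).* We proceed in three steps.

*Step 1: every $\tau_I$ has degree at most one in $\xi$.* Put $\tau=\sum_I\tau_I(\xi)\prod_{j\in I}\xi_j$, so that (3.1) equals $\partial_x^2\log\tau$. By Lemma 1, all Taylor coefficients of all $\tau_I^{[d]}$ are polynomials. Since $\tau_\emptyset^{[0]}=1+\xi$, those of the $T_I^{[d]}$ are rational. By section 3.1, all $T_I^{[d]}$ are then tame.

Let $(I,d)\neq(\emptyset,0)$, and suppose that the terms preceding $\tau_I^{[d]}$ have degree at most one. The corresponding coefficient of $\log\tau$ is $\tau_I^{[d]}/(1+\xi)$ plus a polynomial in the preceding $\tau_J^{[e]}/(1+\xi)$. Therefore

$$
\partial^2\Big(\frac{\tau_I^{[d]}}{1+\xi}\Big)
$$

is tame, and its Taylor coefficients are bounded at infinity.

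Suppose some Taylor coefficient of $\tau_I^{[d]}$ has degree $\ell\ge2$, and choose one of lowest order in the $k_j-k$. The same Taylor coefficient of the displayed function then grows like a nonzero multiple of $(\ell-1+|I|)^2k^2\xi^{\ell-1}$. This contradiction completes the induction.

Thus two instantons cannot have the same momentum: $D_m$ vanishes whenever $k_1=k_2$.

*Step 2: the amplitudes factorize.* Write $\tau=\tau'+\xi\tau''$, where $\tau'$ and $\tau''$ depend only on $\xi_1,\dots,\xi_m$ and have constant term 1. Put $S=D_2$. Letting $\xi\to\infty$ in the equation shows that $\partial_x^2\log\tau''$ solves (2.1). The linear terms of $\tau''$ are $S(k,k_j)\xi_j$, so uniqueness gives

$$
\tau''(\xi_1,\dots,\xi_m)=\tau'\big(S(k,k_1)\xi_1,\dots,S(k,k_m)\xi_m\big).
$$

This says that $D_{m+1}(k,k_1,\dots,k_m)=D_m\prod_jS(k,k_j)$. Hence $D_m=\prod_{j<l}S(k_j,k_l)$.

*Step 3: the factor $S$ has the form (4.1).* By (P2), $(k_1+k_2)^2S=(k_1+k_2)^2+W_2$ is a symmetric polynomial. It vanishes at $k_1=k_2$, so it is divisible by $(k_1-k_2)^2$, and at $\lambda=0$ it equals $(k_1-k_2)^2$. Thus

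$$
S=\Big(\frac{k_1-k_2}{k_1+k_2}\Big)^2e^{V(k_1,k_2)},
$$

where $V=O(\lambda)$ and $V^{[d]}$ is a symmetric homogeneous polynomial of degree $2d$.

Write $S_{jl}=S(k_j,k_l)$. By Step 2,

$$
C_3=S_{12}\,(S_{13}S_{23}-1)-S_{13}-S_{23}+2. \tag{4.4}
$$

By (P2) the left side has at most a simple pole along $k_1+k_2=0$. There $S_{12}$ has a double pole with invertible leading coefficient. Hence $S(k,k_3)S(-k,k_3)=1$, which means that $V$ is odd in each variable. So $S$ is of the form (4.1).

By Proposition 4, equation (2.1) and the flow in (c) have the same dispersion relation and the same plane–wave solution. They coincide by (P3). Finally, $V$ is determined by $W_2$, and hence by $\omega$ and $\widehat P_2$. ∎

Polynomiality is strictly stronger than integrability. At order $\lambda$ there are four possible terms in (2.1). Theorem 2 allows only the two–parameter family

$$
P^{[1]}=\partial_x\Big[\omega_2\,(w_4+20ww_2+10w_1^2+40w^3)+3\gamma\,(w_1^2-ww_2-2w^3)\Big],
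$$

where $V=\lambda\gamma\,kk'+O(\lambda^2)$. The Gardner equation, $P=w_3+12ww_1+\lambda w^2w_1$, is integrable and does not belong to this family. Its $u_{r,d}$ are rational, but its instanton gas is not ultra–dilute.

### 4.3 Several Branch Points

A matrix model has at least two branch points, and its equations involve several fields. Consider the system of conservation laws

$$
\partial_t\phi^i=\Omega^i(w^1,\dots,w^n),\qquad w^i=\partial_x\phi^i,\qquad \partial_xF=\sum_{i=1}^n\phi^i . \tag{4.5}
$$

The $\phi^i$ play the role of one–point functions. Each $\Omega^i$ is a local series of weight 2 with linear part $\omega^i(\partial_x)\phi^i$, where $\omega^i(k)=\sum_{p\ge0}\lambda^p\omega^i_pk^{2p+1}$. We assume that the speeds $\omega^i_0$ are distinct (strict hyperbolicity) and that all $\omega^i_1\ne0$ (nonzero dispersion). The nonlinear terms are arbitrary. They are $O(\lambda)$ for reasons of weight.

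The plane wave with label $(i,k)$ has $F=\xi$ and $\phi^l=\delta_{li}k\xi$. In the analogue of (2.4), the coefficient $\phi^l_I$ is multiplied by

$$
\Delta^l_I=\sum_{j\in I}\omega^{i_j}(k_j)-\omega^l(K_I).
$$

If all $i_j$ equal $l$, this is $\lambda\omega^l_1\delta_I+O(\lambda^2)$. Otherwise it is nonzero at $\lambda=0$. Since the nonlinear terms are $O(\lambda)$, the plane–wave solution exists and is unique as a power series in $\lambda$.

Choose $N$ species of instantons, each with a branch and with initial data as in section 2.1. Take their momenta generic, so that no total momentum and no leading coefficient of a $\Delta^l_I$ vanishes in any multi–instanton sector. The $N$–parameter trans–series is given by (2.6), with $\xi\mu$ replaced by the sum of the corresponding terms for the $N$ species. We call (4.5) *ultra–dilute* if, for all such choices, the sector $(\ell_1,\dots,\ell_N)$ of $Z$ and of each $Z\phi^i$ at the origin is $O(g_s^{\sum\ell_j^2/2})$ times its exponential factor.

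**Theorem 3.** *The system (4.5) is ultra–dilute if and only if it is the flow $\partial_t=\sum_{i,p}\lambda^p\omega^i_p\,\partial_{(i,p)}$ of a topological recursion hierarchy with $n$ branch points, with $\phi^i=\partial_{(i,0)}F$.*

*Proof.* Such a flow is ultra–dilute by (4.3), exactly as in Theorem 2.

For the converse, consider the sector $(2,1,\dots,1)$ of $Z$. Its term of order $g_s^{(N+1)/2}$ is $\frac12D_{N+1}(\kappa_1,\kappa_1,\kappa_2,\dots,\kappa_N)$, which must therefore vanish. The same holds for $Z\phi^i$.

Keep one plane wave $\xi$, with label $\kappa=(i_0,k)$, to all orders, and impose $\xi_j^2=0$ on the others. We then have $Z=\tau'+\xi\tau''$ and $Z\phi^i=\sigma_i'+\xi\sigma_i''$. The limit $\xi\to\infty$ gives a solution $\phi^i=\sigma''_i/\tau''$ with constant term $\delta_{ii_0}k$. Its term linear in $\xi_j$ solves the linear equations, so it lies in the component $i_j$. Since $\sum_i\phi^i=k+\partial_x\log\tau''$, this term is $k_jS(\kappa,\kappa_j)\xi_j$, where $S=D_2$.

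By uniqueness, $\tau''$ and $\sigma_i''-\delta_{ii_0}k\tau''$ are obtained from $\tau'$ and $\sigma'_i$ by the substitution $\xi_j\to S(\kappa,\kappa_j)\xi_j$. Induction on $m$ gives $D_m=\prod_{j<l}S(\kappa_j,\kappa_l)$ and $Z\phi^i=\partial_{(i,0)}Z$.

It remains to identify $S=1+C_2$.

- For two labels on the same branch $i$, the $i$–th equation shows, as in (P2), that $(k_1+k_2)^2C_2$ is $k_1k_2$ times a polynomial. Since $S$ vanishes at $k_1=k_2$, it equals $\big(\frac{k_1-k_2}{k_1+k_2}\big)^2e^V$ with $V=O(\lambda)$ polynomial.
- For labels on branches $i\ne j$, we have $\Delta^i=k_2\,(\omega^j_0-\omega^i_0+O(\lambda))$, the second factor being polynomial. The $i$–th equation says that $\Delta^ik_1C_2$ is $\lambda k_1^2k_2^2$ times a polynomial. So $S=e^V$ with $V=O(\lambda)$ polynomial.

In particular, the quadratic coefficients of all $w^l$ are polynomials.

Now take $\kappa_1,\kappa_2$ on branch $i$ and $\kappa_3$ on branch $j$. The $j$–th equation shows that $C_3$ has at most a simple pole along $k_1+k_2=0$. For $j=i$ this is the argument of (P2). For $j\ne i$ it follows from $\Delta^j=(k_1+k_2)(\omega^i_0-\omega^j_0+O(\lambda))$. By (4.4), $V$ is odd in each variable. We conclude by Proposition 4 and (P3), which holds unchanged for $n$ fields. ∎

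### 4.4 Multi–Instantons on General Backgrounds

The hypotheses of Theorems 2 and 3 concern only instantons on the zero background. We now show that they force the formula (1.1) on general backgrounds of the resulting hierarchy.

In this subsection we use slow times throughout, so the derivations in (4.2) become $g_s\partial_a$. Consider a solution of (4.2) of the form

$$
Z=e^{F^{(0)}}\Big(1+\sum_{\ell\ge1}\zeta^\ell Z^{(\ell)}\Big),\qquad F^{(0)}=\sum_{g\ge0}g_s^{2g-2}F_g,\qquad Z^{(\ell)}=g_s^{\ell/2}e^{-\ell A/g_s}\beta_\ell . \tag{4.6}
$$

Here $F_g$ and $A$ are formal power series in the times and $\lambda$, and $\beta_\ell$ is a power series in these and $g_s$. We assume that $\beta_1$ and $k=-\partial_xA$ have nonzero constant terms.

Choose $i$ such that $\partial_{(i,0)}A$ is invertible. Then $g_s\partial_{(i,0)}$ is invertible on each instanton sector. When $V=0$, and in particular at $\lambda=0$, the mixed second derivatives of $F$ vanish. The instanton sectors then depend only on the times of the $i$–th copy, so $i$ is unique. Put $v=\partial_{(i,0)}^2F_0$ and

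$$
\hat q_0=\frac{k\,\partial_xk+4\,\partial_xv}{4k^3}. \tag{4.7}
$$

We call the instanton *non–degenerate* if $\hat q_0$ has a nonzero constant term.

**Theorem 4.** *For any $n$ and $V$, every non–degenerate solution (4.6) of the hierarchy (4.2) satisfies (1.1) for all $\ell$. The series $\hat q=\hat q_0+O(\lambda)$ is independent of $\ell$, and it equals $\hat q_0$ when $V=0$.*

*Proof.* Assume first that $V=0$, so that we may work in a single KdV hierarchy. Let $\psi(E)$ be a wave function of the background. It satisfies $g_s^2\psi_{xx}+2g_s^2F^{(0)}_{xx}\psi=E\psi$ and the linear time evolutions of the hierarchy. Put

$$
\mathcal K(E,E')=g_s\,\frac{\psi_x(E)\psi(E')-\psi(E)\psi_x(E')}{E-E'} .
$$

We use the classical binary Darboux transformation [24, 25]. It states that $e^{F^{(0)}}\det\big(\delta_{jl}+c_j\mathcal K(E_j,E_l)\big)$ is again a KdV tau function, for any finite set of points $E_j$ and constants $c_j$. At each order in the $c_j$ this is an algebraic identity, so we may integrate it over the $E_j$. We obtain a solution with sectors

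$$
Z^{(\ell)}=\frac1{\ell!}\int\det\big(\mathcal K(E_j,E_l)\big)_{j,l=1}^{\ell}\ \prod_{j=1}^\ell e^{-\varphi(E_j)/g_s}\rho(E_j;g_s)\,dE_j , \tag{4.8}
$$

where the integrals are formal saddle–point expansions.

Take for $\psi$ the WKB solution $\exp(\Sigma/g_s+O(1))$, with $\partial_x\Sigma=y=\sqrt{E-2v}$. Put $E_*=k^2/4+2v$. We expand around the value of $E_*$ at the origin, on the branch where $y(E_*)=k/2$.

By non–degeneracy $\partial_xE_*$ is invertible. We may therefore define $\varphi$ by requiring that $\Phi=\varphi-2\Sigma$ satisfy $\Phi(E_*)=A$ along the $x$–axis. Differentiating this identity twice in $x$ gives

$$
\partial_E\Phi(E_*)=0,\qquad \partial_E^2\Phi(E_*)\;\partial_xE_*=2/k .
$$

Thus $E_*$ is a non–degenerate saddle. We then choose $\rho$, order by order in $g_s$, so that (4.8) reproduces the given $Z^{(1)}$ along the $x$–axis.

The linearized flows determine $A$ and $\beta_1$ from their values on that axis. The equation $g_s^2\partial_x\partial_1F=\Omega_{01}$ then determines each sector with $\ell\ge2$, because its linearization acts on that sector with the invertible leading coefficient $\ell^2(1-\ell^2)k^4$. Hence the given solution is (4.8).

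The determinant in (4.8) is symmetric and vanishes when two of the $E_j$ coincide. So it is divisible by $\prod_{j<l}(E_j-E_l)^2$ to all orders in $g_s$. At leading order $\mathcal K(E_j,E_l)=\psi(E_j)\psi(E_l)/(y_j+y_l)$, and Cauchy's formula gives

$$
\det\mathcal K=\prod_j\frac{\psi(E_j)^2}{2y_j}\ \prod_{j<l}\frac{(E_j-E_l)^2}{(y_j+y_l)^4}\ \big(1+O(g_s)\big).
$$

For $\ell$ independent Gaussian variables of variance $\sigma^2$, the mean of the squared Vandermonde determinant is $\ell!\,G_2(\ell+1)\,\sigma^{\ell(\ell-1)}$. Here $\sigma^2=g_s/\partial_E^2\Phi$. This yields (1.1) with

$$
\hat q=\frac1{k^4\,\partial_E^2\Phi}=\frac{\partial_xE_*}{2k^3}=\hat q_0 .
$$

For general $V$ we use Proposition 4. The operator $e^{s\widehat V}$ is linear, so it acts on each power of $\zeta$ separately. By equation (A.1) below, it preserves the genus expansion of $F^{(0)}$. The normalized sectors evolve by

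$$
\partial_sZ^{(\ell)}=g_s^2\sum_{a,b}V^{ab}\Big(\partial_aF^{(0)}\,\partial_bZ^{(\ell)}+\tfrac12\,\partial_a\partial_bZ^{(\ell)}\Big).
$$

For any exponent $\nu$, this equation preserves the form $g_s^\nu e^{-\ell A/g_s}(\beta+O(g_s))$. With $\nabla_0=\partial_s-\sum V^{ab}\partial_aF_0\,\partial_b$, its first two orders are

$$
\nabla_0A=0,\qquad \nabla_0\beta=\frac{\ell^2}2\Big(\sum_{a,b}V^{ab}\partial_aA\,\partial_bA\Big)\beta .
$$

Take $\nu=\ell/2$ and flow backwards. This maps (4.6) to a non–degenerate solution of the same form with $V=0$, which satisfies (1.1). Now take $\nu=\ell^2/2$ and flow forwards. The formula (1.1) is preserved, with $\nabla_0\log\hat q=\sum V^{ab}\partial_aA\,\partial_bA$. ∎

As a check, consider pure gravity in the conventions of [1], where $u=-F''$ and $u^2-\frac16u''=z$. Then $v=-z^{1/2}$ and $k=-2\sqrt3\,z^{1/4}$, and (4.7) gives

$$
\hat q=-\frac1{96}\cdot\frac{z^{-5/4}}{\sqrt3}.
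$$

The second factor is the expansion parameter of [1]. The first is the value $\hat q_{\rm ds}=-1/96$, obtained there from the cubic matrix model.

## 5. Conclusions and Outlook

Among formal, parity–invariant perturbations of KdV, the two structural properties of the Painlevé I trans–series have precise meanings. Rationality of the resummed specific heat is equivalent to integrability. Polynomiality of the resummed partition function is equivalent to topological recursion. The assumption that every $Z_{r,d}$ has *some* finite degree already forces the scaling $g_s^{\ell^2/2}$, the Vandermonde repulsion and the Barnes function.

Several questions remain. We have not extended Theorem 1 to systems, where the small denominators of instantons and anti–instantons can have common factors and Proposition 3 needs a finer argument. We also do not know whether a single, sufficiently generic trans–series suffices in Theorems 1 and 2. Finally, $\beta$–ensembles have a different repulsion between instantons, and it would be interesting to see whether it characterizes refined topological recursion in a similar way.

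## A. Construction of the Hierarchy

We prove Proposition 4. Let $\mathcal J$ be the ring of power series in $\lambda$ whose coefficients are polynomials in symbols $f_I$. Here $I$ runs over the multisets of at least two time labels, and $f_I$ stands for $\partial_IF$. Let $\mathcal A=\mathbb C[w^i_s][[\lambda]]$, and let $\iota:\mathcal A\to\mathcal J$ express the $w^i_s$ as derivatives of $F$. The uncoupled KdV hierarchies define a homomorphism $\pi:\mathcal J\to\mathcal A$ with $\pi\iota=1$. A function $F$ solves them exactly when $Q(F)=0$ for all $Q\in\ker\pi$.

Put $F(s)=\log\big(e^{s\widehat V}e^F\big)$. This is well defined because $\widehat V=O(\lambda)$, and it satisfies

$$
\partial_sF(s)=\frac12\sum_{a,b}V^{ab}\big(\partial_a\partial_bF(s)+\partial_aF(s)\,\partial_bF(s)\big). \tag{A.1}
$$

Let $\nabla=\partial_s-\sum V^{ab}\partial_aF(s)\,\partial_b$. Differentiating (A.1) gives $\nabla\big(Q(F(s))\big)=(\mathcal VQ)(F(s))$, where $\mathcal V$ is the derivation of $\mathcal J$ defined by

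$$
\mathcal Vf_I=\frac12\sum_{a,b}V^{ab}\Big(f_{Iab}+\sum_{\substack{I=J\sqcup J'\\ J,J'\neq\emptyset}}f_{Ja}\,f_{J'b}\Big).
$$

All first derivatives of $F$ have been absorbed into $\nabla$.

It follows that $(e^{-s\mathcal V}Q)(F(s))$ is annihilated by $\nabla$. Since $\nabla=\partial_s+O(\lambda)$, this expression vanishes at $s=0$ if and only if it vanishes at $s=1$. So $F$ solves the KdV hierarchies if and only if $Q(F(1))=0$ for all $Q\in\ker(\pi e^{\mathcal V})$.

The map $\alpha=\pi e^{\mathcal V}\iota$ is the identity modulo $\lambda$, so it is an automorphism of $\mathcal A$. Then $\pi_V=\alpha^{-1}\pi e^{\mathcal V}$ has the same kernel as $\pi e^{\mathcal V}$, and $\pi_V\iota=1$. The condition on $F(1)$ is therefore

$$
\partial_IF(1)=\Omega^V_I(w),\qquad \Omega^V_I=\pi_V(f_I). \tag{A.2}
$$

Give $\partial_{(i,p)}$ the weight $2p+1$ and $\lambda$ the weight $-2$. All the maps above preserve weight, so the $\Omega^V_I$ are local series.

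For $V=0$, formula (4.3) is the classical multi–soliton formula [15, 26]. The operator $e^{\widehat V}$ multiplies $D_m$ by $\exp\frac12\sum_{j,l}V(\kappa_j,\kappa_l)$. Absorbing the diagonal terms into the plane waves gives (4.3) in general.

By (P3), the $w^i_s$ of this solution satisfy no algebraic relation. Hence the flows defined by (4.2) commute, and the equations (A.2) with $|I|>2$ follow from (4.2) by differentiation. ∎
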